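# Bivariate Tails along Threshold Curves: a rigidity theorem and its converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bivariate Pickands-Balkema-de Haan theorem of Di Bernardino, Maume-Deschamps and Prieur puts both thresholds at the same marginal probability, and it allows an infinite-dimensional family of limiting dependence structures. We study how far this extends to other curves of thresholds. For an arbitrary copula, among curves whose exceedance events do not asymptotically overlap, at most countably many have a limit copula other than a Clayton copula with parameter in $[-1,0]$. Along power curves, under the ratio condition of that theorem, at most countably many limits differ from independence. Conversely, its limit copulas can be prescribed freely on any countable set of powers in a compact interval. Under a non-degeneracy assumption, we characterize the families of limits that one copula can have along all powers in such an interval. Finally, if the limits are products whose exponent has a non-zero derivative with respect to the power, convergence is at best logarithmic on all but countably many curves.

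Keywords: Peaks Over Threshold method, Threshold copula, Clayton copula, Asymptotic independence, Rate of convergence.
2020 MSC: 60G70, 62H05, 26A21.

## 1. Introduction

In one dimension the Peaks-Over-Threshold method has one threshold and one way of raising it (Balkema and de Haan, 1974; Pickands, 1975). In two dimensions one must also decide how the thresholds move together.

Let $X$ and $Y$ have continuous distribution functions. Put $U=1-F_X(X)$, $V=1-F_Y(Y)$ and $C^*(u,v)=\mathbb P[U\le u,V\le v]$. Di Bernardino, Maume-Deschamps and Prieur (2013), cited below as DMP, take $v=u$ and assume that

$$\lim_{u\to0}\frac{C^*(ux,uy)}{C^*(u,u)}=G(x,y),\qquad x,y>0. \tag{1}$$

Their Theorem 2.1 expresses the limit law of the joint excesses through $G$ and two generalized Pareto distributions. The function $G$ is homogeneous of some order $\theta$, and they estimate it nonparametrically.

A target event with very unequal marginal probabilities calls for a different curve of thresholds. One would therefore like a theorem that supplies a limiting dependence structure for every curve. We show that the limits along different curves constrain each other severely.

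Limits along a single curve are well studied. Juri and Wüthrich (2002, 2004) treat the diagonal, Charpentier and Juri (2006) treat regularly varying curves, and Durante *et al.* (2025) truncate one variable only. Clayton limits arise for Archimedean copulas with regularly varying generators (Juri and Wüthrich, 2002). The Clayton copulas are also the only ones that are exactly invariant under all truncations (Oakes, 2005; Ahmadi Javid, 2009; Durante and Jaworski, 2012). For the construction of a distribution with one prescribed limit, see Das and Resnick (2015).

The closest earlier work is that of Wadsworth and Tawn (2013), who consider all the curves $v=u^c$ together; see also Nolde and Wadsworth (2022). They obtain independent limiting excesses where the decay exponent $\theta(c)$ is differentiable. This needs a further assumption linking the slowly varying factors of neighbouring curves.

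We make no assumption linking different curves. The main observation is that two curves which start close together and then separate must pass through every intermediate distance. Comparing their limits at each distance forces invariance under truncation. This is related to the principle that typical tangent measures are stable under translation (Preiss, 1987). The counting device comes from the theory of cluster sets of arbitrary functions (see Bagemihl, 1955).

Section 2 contains the rigidity theorem for general curves (Theorem 2.1). Section 3 concerns power curves. There we construct copulas with prescribed limits (Theorem 3.1) and characterize the non-degenerate families of limits (Theorem 3.2). Section 4 gives a lower bound on the rate of convergence (Theorem 4.1), and Section 5 gives examples. The longer proofs are in the Appendix.

**Remark 1** Our restrictions apply to families of curves. The diagonal can be one of the exceptional curves, so the results do not narrow the class of limits in (1).

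## 2. On limits along general threshold curves

For $p=(u,v)$ with $C^*(p)>0$, let $E_p=\{U\le u,V\le v\}$, and let $K_p$ be the copula of $(U,V)$ given $E_p$. On the diagonal, $K_p$ is the survival copula of the upper-tail dependence copula of DMP. The same truncation applied to a copula $D$ at $(x,y)$ is denoted by $D_{[x,y]}$. Copulas are compared in the supremum norm. The Clayton copulas are

$$\mathrm{Cl}_\tau(x,y)=(x^{-\tau}+y^{-\tau}-1)_+^{-1/\tau},\qquad -1\le\tau\le\infty,$$

with $\mathrm{Cl}_0(x,y)=xy$ and $\mathrm{Cl}_\infty(x,y)=\min(x,y)$.

**Definition 2.1** A *threshold curve* is a continuous, strictly increasing function $\varphi:(u_\varphi,u^\varphi]\to(0,1]$, with $0\le u_\varphi<u^\varphi\le1$, such that $q_\varphi(u):=C^*(u,\varphi(u))$ is positive and tends to $0$ as $u\downarrow u_\varphi$. Its *limit copula*, if it exists, is the limit of $K_{(u,\varphi(u))}$ as $u\downarrow u_\varphi$.

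For small $t$, let $E_\varphi(t)$ be the event $E_{(u,\varphi(u))}$ of probability $t$, which is unique up to null sets. Two curves $\varphi$ and $\psi$ *overlap* if

$$\liminf_{t\to0}\ t^{-1}\,\mathbb P[E_\varphi(t)\cap E_\psi(t)]>0 .$$

Overlapping curves thus keep selecting a positive fraction of the same observations.

**Theorem 2.1** *Let $C^*$ be any copula. Call a threshold curve exceptional if it has a limit copula and this limit is not one of the $\mathrm{Cl}_\tau$, $-1\le\tau\le0$. The exceptional curves can be divided into countably many classes so that any two curves in the same class overlap.*

*In particular, a family of pairwise non-overlapping curves contains at most countably many exceptional ones.*

The proof is in the Appendix. The theorem is informative under asymptotic independence. If the tail dependence coefficient is positive, then $C^*(u,v)$ is comparable to $\min(u,v)$ and all curves overlap.

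**Corollary 2.1** *Consider a family of pairwise non-overlapping curves. Suppose that along each of them*

$$C^*(ux,\varphi(u)y)/q_\varphi(u)\to G_\varphi(x,y),\qquad (x,y)\in[0,1]^2,$$

*where $G_\varphi$ is continuous on $[0,1]^2$ and positive on $(0,1]^2$. Then $G_\varphi(x,y)=G_\varphi(x,1)G_\varphi(1,y)$ for all but countably many $\varphi$.*

*Proof:* Copulas are 1-Lipschitz in each variable. Hence the limit copula $D$ exists and satisfies $D(G_\varphi(x,1),G_\varphi(1,y))=G_\varphi(x,y)$. It is positive on $(0,1]^2$, whereas $\mathrm{Cl}_\tau$ vanishes near the origin for $\tau<0$. □

**Remark 2**

- No value of $\tau$ can be removed from Theorem 2.1. Take $C^*=\mathrm{Cl}_\tau$, so that every $K_p$ equals $\mathrm{Cl}_\tau$. For $\tau<0$, the lines $v=mu$ end at different points of the strictly decreasing boundary of $\{C^*=0\}$, so their events are eventually disjoint. For $\tau=0$ and $c<c'$, the events of the curves $u^c$ and $u^{c'}$ meet with probability $t^{1/(1+c)+c'/(1+c')}=o(t)$.
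- Limits cannot be replaced by cluster points. For $C^*(u,v)=uv(1+\frac14\sin(\log u)\sin(\log v))$, the $K_p$ form a compact set by periodicity. This set contains no $\mathrm{Cl}_\tau$ with $\tau\le0$.

## 3. Limits along power curves

From now on $C^*>0$ on $(0,1]^2$, and $J\subset(0,\infty)$ is a compact interval with non-empty interior.

**Definition 3.1** For $c>0$, let $\mathcal G_c$ be the set of distribution functions $G$ of measures on $(0,\infty)^2$ such that $G(1,1)=1$ and $G(rx,r^cy)=r^\theta G(x,y)$ for all $r,x,y>0$. The number $\theta>0$ is the *order* of $G$. We say that $C^*$ *has limit $G_c\in\mathcal G_c$ along $c$* if

$$\lim_{u\to0}\frac{C^*(ux,u^cy)}{C^*(u,u^c)}=G_c(x,y),\qquad x,y>0. \tag{2}$$

A positive finite limit in (2) always has the scaling property, because it makes $C^*(u,u^c)$ regularly varying. Membership of $\mathcal G_c$ only adds that no mass is lost on the axes. The order $\theta(c)$ is at least $\max(1,c)$, and $\theta(1)$ is the parameter $\theta$ of DMP.

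We define the *profile* $h_c(z)=-\log G_c(1,e^{-z})$ and put $\beta(c)=h_c(1)$. Then

$$G_c(e^{-a},e^{-b})=\exp\{-\theta(c)a-h_c(b-ca)\}. \tag{3}$$

Since $G_c$ is monotone, the slopes of $h_c$ lie in $[0,\theta(c)/c]$. So $G_c$ is continuous and (2) holds locally uniformly.

By (3), the limit copula is the independence copula exactly when $h_c$ is linear. In that case $G_c(x,y)=x^{\alpha(c)}y^{\beta(c)}$ with $\alpha(c)=\theta(c)-c\beta(c)$, and we call $G_c$ a *product*.

### 3.1. Countably many dependent limits

Put $\Phi(a,b)=-\log C^*(e^{-a},e^{-b})$ and $h_{c,s}(z)=\Phi(s,cs+z)-\Phi(s,cs)$. Under (2), $h_{c,s}\to h_c$ and $\Phi(s,cs)/s\to\theta(c)$ as $s\to\infty$. Two curves are linked by the identity

$$h_{c',s}(z)=h_{c,s}(w+z)-h_{c,s}(w),\qquad w=(c'-c)s. \tag{4}$$

For power curves no condition on overlap is needed.

**Proposition 3.1** *There are at most countably many $c$ along which $C^*$ has a limit that is not a product.*

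*Proof:* If $h_c$ is not linear, there are rationals $w>0$, $z$ and $r$ such that $r$ lies strictly between $h_c(z)$ and $h_c(w+z)-h_c(w)$. The same strict inequalities hold for $h_{c,s}$ when $s\ge N$, for some integer $N$. Label $c$ by $(w,z,r,N)$ and by the direction of the inequalities.

Suppose that $c<c'$ have the same label and that $s=w/(c'-c)\ge N$. Then (4) puts $h_{c',s}(z)$ on both sides of $r$. Points with the same label are therefore at least $w/N$ apart. □

### 3.2. Prescribing the limits

For a profile $h$ and a slope $\beta$, define

$$\omega_\pm(h,\beta)=\sup_{w\in\mathbb R,\ 0\le z\le1}\ \min(1,e^{\pm w})\,\big|h(w+z)-h(w)-\beta z\big| .$$

In view of (4), $\omega_+$ measures the departure from a product as seen from slightly larger powers, and $\omega_-$ as seen from slightly smaller ones. A function is *of Baire class one* if it is a pointwise limit of continuous functions.

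**Theorem 3.1** *Let $\beta_0$ be a bounded function of Baire class one on $J$, let $\theta$ be an indefinite integral of $\beta_0$, and put $\alpha_0(c)=\theta(c)-c\beta_0(c)$. Assume that, for some $\delta>0$,*

$$\theta(c)>\max(1,c),\qquad \alpha_0(c)\ge\delta,\qquad\beta_0(c)\ge\delta,\qquad c\in J. \tag{5}$$

*Let $c_1,c_2,\dots$ be finitely or countably many distinct points of $J$. For each $j$, let $G_j\in\mathcal G_{c_j}$ have order $\theta(c_j)$ and profile $h_j$, and let $\rho_j>0$. Then there is a copula with a positive density that has*

*(a) limit $G_j$ along $c_j$, for every $j$;*

*(b) limit $x^{\alpha_0(c)}y^{\beta_0(c)}$ along every other $c\in J$ such that, for each $\varepsilon>0$ and each sign, only finitely many $j$ satisfy*

$$0<\pm(c-c_j)<\rho_j\quad\text{and}\quad\omega_\pm(h_j,\beta_0(c_j))\ge\varepsilon. \tag{6}$$

The construction is carried out in the Appendix. It shows that the word "countably" cannot be improved in Theorem 2.1 or Proposition 3.1.

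**Corollary 3.1** *Let $E\subset J$ be countable. For each $c\in E$, let $D_c$ be the copula of the restriction to $(0,1]^2$ of some element of $\mathcal G_1$. There is a copula with a positive density whose limit copula along $v=u^c$ is $D_c$ for every $c\in E$. These curves are pairwise non-overlapping. The limit is $xy$ along all $c\in J$ outside a set of Hausdorff dimension zero.*

*Proof:* Take $\beta_0=1$, $\theta(c)=1+c$ and $\rho_j=2^{-j}$. If $G\in\mathcal G_1$ has order $\theta_G$ and $r=(1+c)/\theta_G$, then $G(x^r,y^{r/c})$ belongs to $\mathcal G_c$, has order $1+c$, and has the same copula as $G$. The points lying in infinitely many of the intervals $(c_j-\rho_j,c_j+\rho_j)$ form a set of dimension zero.

By monotonicity, $\Phi(a,b)\sim a+b$ locally uniformly for $b/a$ in the interior of $J$. So for $c<c'$ in $E$, the two events meet with probability $t^{1/(1+c)+c'/(1+c')+o(1)}=o(t)$. □

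### 3.3. Limits along every curve of an interval

Further restrictions appear when a limit must exist along every curve. A set of reals is *scattered* if each non-empty subset has an isolated point. It is *right-scattered* (resp. *left-scattered*) if each non-empty subset has a point that is isolated from the right (resp. left) in that subset. All such sets are countable, as one sees by considering two-sided condensation points.

**Theorem 3.2** *Let $G_c\in\mathcal G_c$, $c\in J$, have orders $\theta(c)$ and profiles $h_c$. Put $\beta(c)=h_c(1)$ and $\omega_\pm(c)=\omega_\pm(h_c,\beta(c))$. If some copula has limit $G_c$ along every $c\in J$, then*

*(i) $\beta$ is of Baire class one, and $\theta(c')-\theta(c)=\int_c^{c'}\beta$ for all $c,c'\in J$;*

*(ii) for every $\varepsilon>0$, the set $\{\omega_+\ge\varepsilon\}$ is right-scattered and the set $\{\omega_-\ge\varepsilon\}$ is left-scattered.*

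*Conversely, assume that $\theta(c)>\max(1,c)$ on $J$, and that the exponents of those $G_c$ which are products are bounded away from zero. Then (i) and (ii) imply that some copula with a positive density has limit $G_c$ along every $c\in J$.*

Both directions are proved in the Appendix. The converse does not cover the boundary case $\theta(c)=\max(1,c)$, which includes asymptotic dependence.

## 4. A lower bound for the rate of convergence

Under asymptotic independence, the rate of the estimator of $G$ is tied to the remainder in (1) (Draisma *et al.*, 2004; DMP, Proposition 3.1). Along a power curve this remainder is

$$\Delta_c(u)=\sup_{0<x,y\le1}\left|\frac{C^*(ux,u^cy)}{C^*(u,u^c)}-G_c(x,y)\right| .$$

On the diagonal, Lalancette *et al.* (2021) assume a remainder $O(1/\log(1/u))$, and they verify it for smooth inverted max-stable copulas. The next result shows that variation of the limit with $c$ already rules out anything faster on most curves.

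**Theorem 4.1** *Let $\beta$ be differentiable on $J$ and let $T\subset J$. If $C^*$ has a product limit $x^{\alpha(c)}y^{\beta(c)}$ along every $c\in T$, then for all but countably many $c\in T$,*

$$\limsup_{u\to0}\ \log(1/u)\,\Delta_c(u)\ \ge\ \frac{|\beta'(c)|}{13\,\beta(c)^2}. \tag{7}$$

*Proof:* For rational $m>0$ and integer $N$, let $T_{m,N}$ be the set of $c\in T$ such that $\Delta_c(e^{-s})\le m/s$ for all $s\ge N$. Discard the countably many points that are isolated from the right in some $T_{m,N}$.

Let $c$ be a remaining point, and let $m$ be a rational larger than the left side of (7). Then $c\in T_{m,N}$ for some $N$, and there are $c'\downarrow c$ in $T_{m,N}$. Put $w=1/\beta(c)$ and $s=w/(c'-c)$. By (4),

$$e^{-h_{c,s}(2w)}=e^{-h_{c,s}(w)}\,e^{-h_{c',s}(w)} .$$

For $s\ge N$ these three terms are within $m/s$ of $e^{-2}$, $e^{-1}$ and $e^{-\beta(c')w}$. Hence

$$s\,e^{-1}\big|e^{-1}-e^{-\beta(c')w}\big|\le m\big(1+e^{-1}+e^{-\beta(c')w}+m/s\big).$$

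Letting $c'\downarrow c$ gives $w^2|\beta'(c)|\le m(e^2+2e)<13m$. □

In particular, suppose that limits exist along all of $J$ and that $\theta$ is twice differentiable. By Theorem 3.2, (7) then holds for almost every $c$ with $\theta'$ in place of $\beta$.

**Proposition 4.1** *(a) Let $r>1$ and $\Phi(a,b)=(a^r+b^r)^{1/r}$, the inverted logistic copula. For every $c$, the limit is a product, $\beta'(c)>0$ and $\Delta_c(u)=O(1/\log(1/u))$.*

*(b) Let $\beta_0$ and $\theta$ be as in Theorem 3.1, and let $E\subset J$ be countable. Some copula has limit $x^{\alpha_0(c)}y^{\beta_0(c)}$ along every $c\in J$ and satisfies $\Delta_c(e^{-s})=O(e^{-\sqrt s})$ for every $c\in E$.*

Thus the order in (7) is attained, and any countable subset of $J$ can escape the bound. The proof is in the Appendix.

## 5. Illustrations

We apply Theorem 3.2 with $J=[1/2,2]$ and $\theta(c)=1+c$. On $J$, the copulas below have the same exponents as the independence copula, in the sense of Ledford and Tawn (1996) and of Wadsworth and Tawn (2013). We take $G_c(x,y)=xy$ wherever nothing else is specified.

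**A dense set of dependent limits.** Let $\{c_j\}$ be any countable subset of $J$, and put

$$G_{c_j}(e^{-a},e^{-b})=e^{-a-b}\Big(1+\frac{\sin 2\pi(b-c_ja)}{100j}\Big).$$

The mixed derivative is positive, $\beta=1$, and $\omega_\pm(c_j)=O(1/j)$. So one copula has a limit along every $c\in J$, and this limit is dependent exactly at the $c_j$.

**Comonotone limits.** Put $G_c(x,y)=\min(x,y^{1/c})^{1+c}$ for $c$ in a set $E\subset J$. Then $\beta(c)=1+1_E(c)/c$, and $\omega_\pm\ge e^{-1}$ on $E$. The scattered sets of reals are exactly the countable $G_\delta$ sets. Hence this family of limits occurs if and only if $E$ is scattered. The set $\{1+1/k:k\ge1\}$ is possible and the rationals of $J$ are not. By Corollary 3.1, the rationals become possible once convergence is given up on a set of dimension zero.

**Exponents that are not derivatives.** Let $P\subset J$ be a Cantor set of measure zero, and put $G_c(x,y)=x^{1-c/4}y^{5/4}$ for $c\in P$. Conditions (i) and (ii) hold. All the limits are products and $\theta$ is linear, yet $\beta\ne\theta'$ on an uncountable set. Darji (1996) studies the corresponding phenomenon for limits of derivatives.

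## Appendix: proofs and auxiliary results

**Theorem A** *(Ahmadi Javid, 2009; Durante and Jaworski, 2012) A copula $D$ satisfies $D_{[x,y]}=D$ whenever $D(x,y)>0$ if and only if $D=\mathrm{Cl}_\tau$ for some $\tau\in[-1,\infty]$.*

### Proof [Theorem 2.1]

Let $p'=(u',v')\le p=(u,v)$, and put $x=C^*(u',v)/C^*(p)$ and $y=C^*(u,v')/C^*(p)$. Given $E_p$, the probability integral transforms of $U$ and $V$ have joint distribution $K_p$. Almost surely, $E_{p'}$ is the event that they lie below $x$ and $y$. Hence

$$C^*(p')=C^*(p)K_p(x,y),\qquad K_{p'}=(K_p)_{[x,y]}\ \text{ if } C^*(p')>0. \tag{8}$$

Also $D_{[1,y]}(D(x,y)/y,w)=D(x,wy)/y$. With the Lipschitz property of copulas, this gives

$$\|D_{[1,y]}-D'_{[1,y]}\|\le 2\|D-D'\|/y. \tag{9}$$

Let $D$ be a copula other than the $\mathrm{Cl}_\tau$, $\tau\le0$. We shall find an open ball around $D$, of radius $\varepsilon$, with the following property: the curves along which $K_p$ eventually stays in the ball form countably many classes of pairwise overlapping curves. This suffices, because the space of copulas is separable and countably many of these balls therefore cover all such $D$.

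*Case 1: $D$ is not a Clayton copula.* By (8), every truncation is a horizontal truncation followed by a vertical one. By Theorem A, $D$ is changed by a truncation of one of these two kinds. Exchanging the coordinates if necessary, we may assume that $D_{[1,y]}\ne D$ for some $y\in(0,1)$. Put $\varepsilon=y\|D_{[1,y]}-D\|/3$.

If $K_{(u,\varphi(u))}$ and $K_{(u,\psi(u))}$ both lie in the ball, then

$$q_\psi(u)\ne y\,q_\varphi(u). \tag{10}$$

Indeed, equality would give $K_{(u,\psi(u))}=(K_{(u,\varphi(u))})_{[1,y]}$ by (8). Then (9) would give $\|D_{[1,y]}-D\|<2\varepsilon/y+\varepsilon$, contrary to the choice of $\varepsilon$.

Label $\varphi$ by a rational $u_0$ in its domain such that $K_{(u,\varphi(u))}$ is in the ball for $u\le u_0$, and by the integer $k$ with $y^{k+1}<q_\varphi(u_0)\le y^k$. If $\varphi$ and $\psi$ have the same label, then $q_\psi/q_\varphi\in(y,1/y)$ at $u_0$. By continuity and (10), this remains true for all smaller $u$ in both domains. In particular $u_\varphi=u_\psi$, since otherwise the ratio would tend to $0$ or $\infty$.

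For small $t$, choose $u$ with $\max(q_\varphi(u),q_\psi(u))=t$. The two events at $u$ are nested. The smaller one has probability at least $yt$ and lies in $E_\varphi(t)\cap E_\psi(t)$. So the curves overlap.

*Case 2: $D=\mathrm{Cl}_\tau$ with $0<\tau\le\infty$.* Here $D(x,y)\ge\lambda\min(x,y)$ with $\lambda=2^{-1/\tau}$. Put $r=\lambda^2/2$ and $\varepsilon=r^2/2$, and write $\wedge$ for the coordinatewise minimum. If $K_p$ is in the ball and $e,e'\le p$, then (8) gives

$$C^*(e\wedge e')\ge\lambda\min(C^*(e),C^*(e'))-\varepsilon C^*(p). \tag{11}$$

Let $p,p'$ be points of two curves with $C^*(p)=C^*(p')=t$, with $K_p$ and $K_{p'}$ in the ball, and with $C^*(p\wedge p')\ge rt$. Let $p_1\le p$ and $p_1'\le p'$ be points of the same curves at level $rt$.

Applying (11) at $p'$ to $p_1'$ and $p\wedge p'$ gives $C^*(p_1'\wedge p)\ge(\lambda r-\varepsilon)t$. Applying it at $p$ to $p_1$ and $p_1'\wedge p$ then gives

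$$C^*(p_1\wedge p_1')\ge(\lambda^2r-2\varepsilon)t=r\cdot rt .$$

So the inequality assumed at level $t$ also holds at level $rt$.

Label a curve by a rational level $t_0$, attained at a point $p$ from which the threshold copulas stay in the ball, and by a rational point $e\le p$ with $C^*(e)\ge rt_0$. For two curves with the same label, the inequality holds at $t_0$, and hence at every level $r^kt_0$. By monotonicity, $\mathbb P[E_\varphi(t)\cap E_\psi(t)]\ge r^2t$ for all $t\le t_0$. □

### Proof [Theorem 3.1]

We work in the coordinates $(a,b)=(-\log u,-\log v)$. We construct a measure $\mu$ whose quadrant masses $\Sigma(a,b)=\mu([a,\infty)\times[b,\infty))$ have the required ratios, and then complete it to a copula. Constants $M$ do not depend on $j$.

Write $\alpha_j=\alpha_0(c_j)$, $\beta_j=\beta_0(c_j)$, $z_j=b-c_ja$ and $g_j(z)=\beta_jz-h_j(z)$. Let $\nu_j$ be the measure on $\mathbb R^2$ with survival function

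$$\bar G_j(a,b)=G_j(e^{-a},e^{-b})=\exp\{-\alpha_ja-\beta_jb+g_j(z_j)\}.$$

We have $g_j(0)=0$. For $L=\max_J\max(\theta(c),\theta(c)/c)$, the functions $g_j$ and $\log\bar G_j$ are $L$-Lipschitz in each variable.

*Step 1: a background with product limits.* Let $J'\subset(0,\infty)$ be a compact interval containing $J$ in its interior. Extend $\beta_0$ to $J'$ by its end values, and extend $\theta$ by integration. If $J'$ is close enough to $J$, then (5) still holds.

Choose continuous functions converging pointwise to $\beta_0$. Truncate them to $[\delta,(\theta(c)-\delta)/c]$, smooth them, and integrate. This gives smooth functions $\theta_k$ such that $\theta_k'\to\beta_0$ pointwise, $\theta_k\to\theta$ uniformly, and

$$\delta-o(1)\le\theta_k'(c)\le(\theta(c)-\delta)/c+o(1)\quad\text{uniformly on }J'.$$

Fix $m$. A perturbation whose $C^1$ norm tends to $0$ as $k\to\infty$ gives $\theta_k$ the value $\theta(c_j)$ and the slope $\beta_j$ at each $c_j$, $j\le m$. A further, arbitrarily small, $C^1$ perturbation makes $\theta_k(c)=\alpha_j+\beta_jc$ near these points. Let $m$ grow slowly with $k$, and then repeat terms of the sequence. The properties above are preserved. In addition, $\|\theta_k''\|_\infty\le k$ for large $k$. For each $j$ and all large $k$, we also have $\theta_k(c)=\alpha_j+\beta_jc$ on $|c-c_j|\le1/k$.

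Interpolate $\theta_k$ linearly in $k$. On the convex set $\mathcal K=\{a\ge a_0,\ b/a\in J'\}$ define

$$\Psi(a,b)=a\,\theta_{\log a}(b/a).$$

This function is continuous and piecewise $C^1$. With $c=b/a$ and $k=\lfloor\log a\rfloor$,

$$\partial_b\Psi=\theta'_{\log a}(c),\qquad\partial_a\Psi=\theta_{\log a}(c)-c\,\theta'_{\log a}(c)+\theta_{k+1}(c)-\theta_k(c).$$

For $a_0$ large and some $\gamma>0$, we therefore have:

- (B1) both partial derivatives of $\Psi$ are at least $\delta/2$, and $\Psi\ge(1+\gamma)\max(a,b)$;
- (B2) for $c\in J$, $\nabla\Psi(a,b)\to(\alpha_0(c),\beta_0(c))$ as $a\to\infty$ with $b-ca$ bounded;
- (B3) for each $j$, $\Psi=\alpha_ja+\beta_jb$ when $a$ is large and $|z_j|\le a^{3/4}$.

*Step 2: inserting the $G_j$.* For numbers $s_j\ge j$ chosen below, put

$$W_j(a)=(\log(a/s_j))_+,\qquad \eta_j=\frac{\delta}{4j(1+c_j)},\qquad \sigma(g,t)=\operatorname{sign}(g)\,(|g|-t)_+ .$$

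Call $\{|z_j|<W_j(a)\}$ the $j$th *core*, and set

$$f_j^\pm(a,b)=\sigma\big(g_j(\pm W_j(a)),\ \eta_j(\pm z_j-W_j(a))_+\big).$$

Let $f_j$ equal $g_j(z_j)$ where $|z_j|\le W_j(a)$, and $f_j^\pm$ where $\pm z_j\ge W_j(a)$. Then $f_j$ is continuous, and it returns slowly to zero outside the core. Define

$$Z_j=\{a\ge s_j,\ |z_j|\le a^{1/3}\},\qquad Z_j'=\{a\ge s_j/2,\ |z_j|\le a^{1/2}\}.$$

Choose the $s_j$ successively, so large that the following hold.

- The sets $Z_j'$ are disjoint subsets of $\mathcal K$, and $\Psi=\alpha_ja+\beta_jb$ on $Z_j'$.
- The $j$th core and the support of $f_j$ lie in $Z_j$.
- The curves $b=c_ja\pm W_j(a)$ are strictly increasing.
- The functions $f_j^\pm$ are $\delta/(2j)$-Lipschitz in each variable.
- $(s_j/2)^{-1/2}<\rho_j$.

The fourth requirement can be met because the Lipschitz constants are at most $\eta_jc_j+(L+\eta_j)/s_j$ in $a$ and $\eta_j$ in $b$.

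Put $\Lambda=\Psi-\sum_jf_j$. Then $|\Lambda-\Psi|\le L\log a$, and $e^{-\Lambda}=\bar G_j$ on $Z_j'\cap\{|z_j|\le W_j(a)\}$. Let $\mu$ equal $\nu_j/(\alpha_j\beta_j)$ on the $j$th core, and let it have density $e^{-\Lambda}$ on the rest of $\mathcal K$.

*Step 3: an upper bound.* We claim that

$$\Sigma(p)\le Me^{-\Lambda(p)} \tag{12}$$

whenever $p=(s,b)$, $s$ is large, and $|b-cs|\le\sqrt s$ for some $c\in J$.

Let $Q=p+[0,s^{1/3}]^2$. If $Q$ meets no $Z_j$, then $\mu(Q)\le4\delta^{-2}e^{-\Lambda(p)}$ by (B1).

If $Q$ meets $Z_j$, then $Q\subset Z_j'$. The two increasing curves $z_j=\pm W_j(a)$ cut $Q$ into at most three closed regions. Each region is compact and stable under $\wedge$, so it has a least point $p'$.

- On the middle region $\Lambda=-\log\bar G_j$. The mass of the core there is at most $\delta^{-2}\bar G_j(p')=\delta^{-2}e^{-\Lambda(p')}$.
- On an outer region $\Lambda=\alpha_ja+\beta_jb-f_j^\pm$, a function whose slopes are at least $\delta/2$. The mass there is at most $4\delta^{-2}e^{-\Lambda(p')}$.

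These formulas also show that the continuous function $\Lambda$ is non-decreasing on $Q$. So $\Lambda(p')\ge\Lambda(p)$, and $\mu(Q)\le Me^{-\Lambda(p)}$.

By the same least-point argument, the mass of a unit square is at most $M$ times the supremum of $e^{-\Lambda}$ over its intersection with $\mathcal K$. By (B1), the rest of the quadrant therefore has mass at most

$$Me^{-\Psi(p)}\sum_{k\ge s^{1/3}-1}(k+1)(s+k+1)^Le^{-\delta k/2}=o\big(s^{-L}e^{-\Psi(p)}\big).$$

This proves (12).

*Step 4: the limits.* Let $c$ be as in (a) or (b). Let $\bar G$ be the desired limit in logarithmic coordinates, let $\nu$ be its measure, and put $\alpha=\alpha_0(c)$ and $\beta=\beta_0(c)$. Take $t_n\to\infty$, $p_n=(t_n,ct_n)$ and $\mu_n=e^{\Lambda(p_n)}\mu(p_n+\cdot)$. We show that

$$e^{\Lambda(p_n)-\Lambda(p_n+x)}\to\bar G(x)\ \text{ locally uniformly},\qquad\mu_n\to\nu/(\alpha\beta)\ \text{ vaguely}. \tag{13}$$

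By passing to subsequences, it is enough to treat three cases.

First, let $c=c_j$. Every bounded neighbourhood of $p_n$ eventually lies in the $j$th core, and (13) holds there with equality.

Second, let the distance from $p_n$ to $\bigcup_jZ_j$ tend to infinity. Then (13) follows from (B2).

Third, let $c$ be as in (b), and let $p_n$ stay within a bounded distance of $Z_j$, where $j=j(n)$. Bounded neighbourhoods of $p_n$ eventually lie in $Z_j'$, so $0<|c-c_j|\le t_n^{-1/2}<\rho_j$. It follows that $j\to\infty$. By (B2), $(\alpha_j,\beta_j)\to(\alpha,\beta)$.

Assume that $c>c_j$ for all $n$; the other sign is treated in the same way. The condition in (b) gives $\omega_+(h_j,\beta_j)\to0$. Since $w_n=(c-c_j)t_n$ is positive, $g_j(w_n+z)-g_j(w_n)\to0$ locally uniformly in $z$. Outside the core, the slopes of $f_j$ tend to zero. A horizontal or vertical segment crosses each of the three regions at most once. Hence $f_j(p_n+x)-f_j(p_n)\to0$ locally uniformly.

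This proves the first part of (13). It also shows that, outside the core, the density of $\mu_n$ converges locally uniformly to $e^{-\alpha x_1-\beta x_2}$. If the distance from $p_n$ to the core tends to infinity, we are done.

If that distance stays bounded, comparison with a nearby point of the core gives $f_j(p_n)-g_j(w_n)\to0$. Then

$$e^{\Lambda(p_n)}\bar G_j(p_n+x)\to e^{-\alpha x_1-\beta x_2}.$$

So the measure used on the core has the same vague limit, $e^{-\alpha x_1-\beta x_2}dx$. Along a subsequence, each translated boundary of the core either escapes to infinity or converges locally uniformly to a line. Lines are null for the limit measure, and (13) follows.

Now fix $x$ and let $R>\max(x_1,x_2)$. By (12) and (13), the $\mu_n$-mass of the quadrant at $x$ outside $[x_1,R]\times[x_2,R]$ is at most $M(\bar G(R,x_2)+\bar G(x_1,R))+o(1)$. This is small when $R$ is large. Since $\bar G$ is continuous, we conclude that

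$$e^{\Lambda(p_n)}\Sigma(p_n+x)\to\bar G(x)/(\alpha\beta),\qquad\text{and so}\qquad\Sigma(p_n+x)/\Sigma(p_n)\to\bar G(x).$$

*Step 5: uniform margins.* Consider a horizontal or vertical strip of width $\varepsilon\le1$ at position $t$. Its intersection with the closure of the $j$th core, if non-empty, has a least point $p'$. As $\log\bar G_j$ is $L$-Lipschitz, this intersection has $\nu_j$-mass at most $L\varepsilon e^{-\Lambda(p')}$. Only $O(t)$ cores meet the strip, because $s_j\ge j$. By (B1), both margins of $\mu$ therefore have densities $O(t^{L+1}e^{-(1+\gamma)t})$.

Restrict $\mu$ to large $a$ and return to the coordinates $(u,v)$. We obtain a measure of some mass $m$ on $(0,\frac12]^2$, with marginal densities $d_1,d_2\le1$. Add

- the density $2(1-d_1(u))$ on $(0,\frac12]\times(\frac12,1]$;
- the density $2(1-d_2(v))$ on $(\frac12,1]\times(0,\frac12]$;
- the density $4m$ on $(\frac12,1]^2$.

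The result is a copula that equals $\Sigma(-\log u,-\log v)$ near the origin.

To obtain a positive density, spread the mass of each cell of the grid $\{e^{-\sqrt k}:k\ge0\}^2$ uniformly over that cell. The ratios of neighbouring grid points tend to one, so monotonicity and locally uniform convergence preserve the limits. Finally, average with the copula $uv\exp(-\log u\log v)$. It has a positive density on $(0,1)^2$, and it is smaller than any power of $u$ along every power curve. □

**Lemma B** *Let $c_1,c_2,\dots$ be distinct reals and let $e_j\ge0$. Suppose that $\{c_j:e_j\ge\varepsilon\}$ is right-scattered for each $\varepsilon>0$. Then there are $\rho_j>0$ such that, for every $c$ and $\varepsilon>0$, only finitely many $j$ satisfy $0<c-c_j<\rho_j$ and $e_j\ge\varepsilon$. The mirror statement holds for left-scattered sets.*

*Proof:* We may treat separately each of the sets $A=\{c_j:1/m\le e_j<1/(m-1)\}$, $m\ge1$, where $1/0=\infty$. Remove from $A$ the points that are isolated from the right, and iterate transfinitely. Since $A$ is right-scattered, each point is removed at some ordinal stage, which we call its rank. Choose $\rho_j\le1/j$ so that all points of $A$ in $(c_j,c_j+\rho_j)$ have smaller rank than $c_j$.

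If $c$ lay in infinitely many of these intervals, their left endpoints would contain a sequence increasing to $c$. Each term would lie in the interval of the previous one. The ranks would then form an infinite decreasing sequence of ordinals, which is impossible. □

### Proof [Theorem 3.2]

*Necessity of (i).* The function $\beta(c)=\lim_nh_{c,n}(1)$ is of Baire class one. Monotonicity of $\Phi$ shows that $\theta(c)$ is non-decreasing and $\theta(c)/c$ is non-increasing. So $\theta$ is Lipschitz on $J$. For $c<c'$,

$$\int_c^{c'}h_{t,s}(1)\,dt=\frac1s\int_0^1\big[\Phi(s,c's+z)-\Phi(s,cs+z)\big]dz\ \longrightarrow\ \theta(c')-\theta(c).$$

The integrand on the left is non-negative, so Fatou's lemma gives $\beta\le\theta'$ almost everywhere.

Now exchange $U$ and $V$. The order along $d=1/c$ becomes $d\,\theta(1/d)$, and $\beta$ becomes $-\log G_c(e^{-1},1)=\theta(c)+h_c(-c)$. The inequality just proved then reads $\theta(c)+h_c(-c)\le\theta(c)-c\theta'(c)$ almost everywhere. By Proposition 3.1, $h_c(-c)=-c\beta(c)$ outside a countable set. Hence $\beta\ge\theta'$ almost everywhere, and (i) follows.

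*Necessity of (ii).* Suppose that a non-empty set $A\subset\{\omega_+\ge\varepsilon\}$ has no point isolated from the right. Its closure $P$ is perfect. Put $\eta=\varepsilon/10$, and choose $R\ge1$ with $e^{-R}\max_J\theta(c)/c<\varepsilon$. Let $\|\cdot\|$ be the supremum norm on $[-R,R+1]$. The closed sets

$$\{c\in P:\ \|h_{c,s}-h_{c,s'}\|\le\eta\ \text{ for all }s,s'\ge N\},$$

for large integers $N$, cover $P$. By Baire's theorem, one of them contains a non-empty set $P\cap I$, where $I$ is an open interval. Shrink $I$ so that $\|h_{c,N}-h_{c',N}\|\le\eta$ for all $c,c'\in P\cap I$.

The set $P\cap I$ is uncountable. By Proposition 3.1 it contains a point with a linear profile, say $z\mapsto\beta_*z$. It follows that

$$|h_{c,s}(z)-\beta_*z|\le3\eta,\qquad c\in P\cap I,\quad s\ge N,\quad -R\le z\le R+1. \tag{14}$$

The same bound holds for $h_c$. In particular $|\beta(c)-\beta_*|\le3\eta$.

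Fix $c\in A\cap I$ and $z\in[0,1]$, and consider $|h_c(w+z)-h_c(w)-\beta(c)z|$.

- For $-R\le w\le0$, it is at most $9\eta$ by (14).
- For $w>0$, take $c'\downarrow c$ in $A\cap I$ and $s=w/(c'-c)$. Then (4) and (14) bound it by $6\eta$.
- For $w<-R$, it is at most $\theta(c)/c$, and its weight in $\omega_+$ is at most $e^{-R}$.

Thus $\omega_+(c)<\varepsilon$, a contradiction. For $\omega_-$, argue in the same way with $w<0$ and $c'\uparrow c$.

*Sufficiency.* By (ii), the set $\{c_j\}$ of points where $G_c$ is not a product is countable. Let $\delta>0$ be a lower bound for the exponents of the products. By (i), $\theta$ is continuous, so $\theta(c)\ge\delta(1+c)$ on all of $J$.

Let $\beta_0$ be $\beta$ truncated to $[\delta,(\theta(c)-\delta)/c]$. It is of Baire class one, and it equals $\beta$ outside $\{c_j\}$. So $\theta$ is an indefinite integral of $\beta_0$, and (5) holds.

Each set $\{|\beta-\beta_0|\ge\varepsilon\}$ is a countable $G_\delta$, and hence is scattered. Apply Lemma B to $\omega_+$ on the right, to $\omega_-$ on the left, and to $|\beta-\beta_0|$ on both sides. Let $\rho_j$ be the smallest of the four resulting radii. Since

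$$\omega_\pm(h_{c_j},\beta_0(c_j))\le\omega_\pm(c_j)+|\beta(c_j)-\beta_0(c_j)|,$$

for every $c$ and $\varepsilon$ only finitely many $j$ satisfy (6). Theorem 3.1 now gives the copula. □

### Proof [Proposition 4.1]

(a) Here $\theta(c)=(1+c^r)^{1/r}$, $\beta=\theta'$ and $\theta''>0$, and both exponents are positive. For $p=(s,cs)$ and $x\ge0$,

$$0\le\Phi(p+x)-\Phi(p)-\alpha x_1-\beta x_2\le M|x|^2/s .$$

The lower bound is convexity. The upper bound follows from Taylor's formula when $|x|/s$ is small, and from the Lipschitz property otherwise. Hence

$$\Delta_c(e^{-s})\le Ms^{-1}\sup_{x\ge0}|x|^2e^{-\alpha x_1-\beta x_2}=O(1/s).$$

(b) Use the construction of Theorem 3.1 with $\{c_j\}=E$ and $G_j=x^{\alpha_j}y^{\beta_j}$, omitting the last paragraph of Step 5. Then $g_j=0$, and $\mu$ has density $e^{-\Psi}$ on $\mathcal K$.

Let $p=(s,c_js)$ with $s$ large. By (B3), this density equals $e^{-\alpha_ja-\beta_jb}$ on $p+[0,s^{2/3}]^2$. By (B1) and (5), both densities give the rest of the quadrant a mass $O(e^{-\Psi(p)-\delta s^{2/3}/2})$. Therefore $\Delta_{c_j}(e^{-s})=O(e^{-\sqrt s})$. □
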